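\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newtheorem{Ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\GAP}{\mathrm{GAP}}

\begin{document}

\title{Tracking Water-Filling Equilibria over Markov Fading Channels: Size-Independent Error Bounds and Their Minimax Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed power control for $K$ interfering links on $N_F$ Markov fading subcarriers, with the per-subcarrier signal-to-noise ratios in a fixed range. For contraction modulus $\beta<1$, Cheng and Lau bounded the error in tracking the Nash equilibrium by the inverse sojourn time of the entire channel state. That quantity is small only if each gain changes with probability far below $1/(K^2N_F)$. We remove this dependence on the network size. Let $v$ be the per-slot probability that a normalized gain jumps, times the square of a bound on the jump size. For $\beta<1$, water-filling has mean-square error $O(\min\{1,v/(1-\beta)^3\})$ per link and subcarrier. For $\beta\le2$ and $v\le1/8$, a discounted version has Nash gap $O(v/(1-\beta))$ when $\beta\le1-v^{1/3}$ and $O(v^{2/3}+(\beta-1)_+^2)$ otherwise, so it needs no contraction hypothesis. For $\beta\ge1/2$ and $v\le1/8$, these bounds are optimal up to constants in the worst case over networks, among all protocols in which information travels one interference hop per slot. In particular, slow fading makes the Nash gap vanish uniformly over all networks of modulus at most $\beta$ exactly when $\beta\le1$.
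\end{abstract}

\section{Introduction}
Links that share a band without a central controller can allocate power by iterating toward a Nash equilibrium (NE) of the rate-maximization game. On a fixed channel with weak interference, iterative water-filling and gradient projection converge \cite{Yu,LuoPang,Scutari}. Each iteration takes a round of feedback, however, and the channel fades in the meantime. Cheng and Lau \cite{CL} analyzed this effect for a distributed scaled gradient projection algorithm (DSGPA) on a finite-state Markov channel (FSMC). Their main result assumes a contraction modulus $\beta<1$. It bounds the expected absolute error (EAE), the mean-square error (MSE) and the probability of lying outside a limit region by $O(1/\overline N)$, where $\overline N$ is the mean time during which none of the $K^2N_F$ gains changes. In a large network $\overline N$ is close to one even when every gain fades slowly. Three questions remain.
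\begin{itemize}
\item Must the fading slow down as the network grows?
\item What is the least error that any distributed algorithm can guarantee?
\item What can be guaranteed when $\beta\ge1$?
\end{itemize}

Later work carried the analysis over to utility maximization \cite{CLC} and to saddle-point problems \cite{ChenLau}. For general contractions, the error is at most $1/(1-\beta)$ times the drift of the fixed point \cite{BD}. Hadiji, Sachs and Guzm\'an \cite{HSG} prove the squared form of this bound and show that it is tight for arbitrary drift, and Khodadadian \cite{Kho} adds correlated observation noise for affine maps. On our extremal networks these drift bounds give an MSE of order $v/(1-\beta)^4$, where $v$ is the fading speed defined in Section~\ref{sec:model}. A factor $1/(1-\beta)$ can be saved if the fixed point is itself a zero-mean random walk \cite{VRS}, but the NE is a nonlinear function of the channel and has no such property. These fixed-point results all require a contraction. Limits that locality places on reaching equilibria have been studied for static graphical games \cite{HSCS} and for coordination games \cite{HRT}. We know of no earlier converse for tracking in the power control game.

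This paper answers the three questions for per-subcarrier signal-to-noise ratios (SNRs) in a fixed range. For $\beta<1$, the MSE of each link is $O(v/(1-\beta)^3)$ for all $K$ and $N_F$. If the subcarriers fade independently, as in \cite{CL}, taking the maximum over links adds only a term proportional to $(\log K)/N_F$, and the error has an exponential tail. We then bound the Nash gap, which is the rate a link could gain by deviating, for every $\beta\le2$. Finally we construct networks on which no distributed protocol does better, whatever its memory and computing power. For $1/2\le\beta\le2$ and $v\le1/8$ this determines the minimax Nash gap up to absolute constants, and also the minimax MSE when $\beta<1$.

Several tools are borrowed. The projection form of water-filling comes from \cite{Scutari}. Our discount is a regularization of Tikhonov--Halpern type \cite{Halpern,ZChen}, an idea used for online optimization in \cite{MBD}. The converse for $\beta>1$ uses gate gadgets and shifted comparators in the spirit of \cite{DGP}, a comparison of two correlated copies as in \cite{AB,GS}, and the graphs of \cite{LPS}.

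Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} gives the algorithm and its tracking errors. Section~\ref{sec:opt} tunes the discount and proves optimality. Section~\ref{sec:disc} compares the results with \cite{CL}, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\emph{Notations}: For $\x\in\mathbb R^{N_F}$, $|\x|=(N_F^{-1}\sum_s(x^{(s)})^2)^{1/2}$ is the root-mean-square norm. For random $\x$, $\|\x\|=(\E|\x|^2)^{1/2}$. The all-ones vector is $\mathbf 1$, $t_+=\max\{t,0\}$, and $\clip(t)$ is the point of $[-1,1]$ nearest to $t$. Logarithms are natural.

\section{System Model}\label{sec:model}

\subsection{Multicarrier Interference Network}
Let $g_{kj}^{(s)}(n)$ be the power gain from transmitter $j$ to receiver $k$ on subcarrier $s$ in slot $n\ge0$, and let $\sigma^2$ be the noise power. Link $k$ chooses its powers from
\[
\Omega_k=\{\p_k\in\mathbb R_+^{N_F}:\mathbf 1^T\p_k\le P_k\}.
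\]
The unit of power is chosen so that $0<P_k\le N_F$ for all $k$. Define the normalized coefficients
\[
a_{k0}^{(s)}=\sigma^2/g_{kk}^{(s)},\qquad a_{kj}^{(s)}=g_{kj}^{(s)}/g_{kk}^{(s)}\quad(1\le j\le K,\ j\ne k),\qquad a_{kk}^{(s)}=0 .
\]
Under the power profile $\p$, link $k$ sees the interference-plus-noise \emph{floor} $\y_k(\p;n)$ with entries
\begin{equation}\label{eq:floor}
y_k^{(s)}(\p;n)=a_{k0}^{(s)}(n)+\sum_{j=1}^Ka_{kj}^{(s)}(n)\,p_j^{(s)} .
\end{equation}
For $j\ge1$, let $A_{kj}$ be the supremum of $a_{kj}^{(s)}$ over subcarriers and channel states. The \emph{modulus} of the network is $\max_k\sum_{j\ge1}A_{kj}$. Throughout, $\beta$ is an upper bound on the modulus. We put $\tau=1/(1-\beta)$ if $\beta<1$, and $\tau=\infty$ otherwise.

In the model of \cite{CL}, the modulus is the quantity in their Corollary~1. By their Lemma~2, their contraction hypothesis forces it to be below one.

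\subsection{Markov Fading Model}
Let $\mathcal F_n$ be the history of the channel up to slot $n$.

\begin{Ass}[Fading]\label{ass}
There are constants $0<w_-\le w_+$, $0<\varepsilon\le\Delta$, and $\Delta_{kj}\ge0$ with $\sum_{j=0}^K\Delta_{kj}\le\Delta$, such that for all $k,s,n$ and $0\le j\le K$,
\begin{gather*}
w_-\le a_{k0}^{(s)}(n)\le w_+,\qquad |a_{kj}^{(s)}(n+1)-a_{kj}^{(s)}(n)|\le\Delta_{kj},\\
\Pr\{a_{kj}^{(s)}(n+1)\ne a_{kj}^{(s)}(n)\mid\mathcal F_n\}\le\varepsilon .
\end{gather*}
\end{Ass}

The condition $\varepsilon\le\Delta$ can always be met by enlarging $\Delta$. We call $\varepsilon\Delta^2$ the \emph{fading speed}, and $v$ denotes an upper bound on it. Thus
\begin{equation}\label{eq:v}
\varepsilon\Delta^2\le v,\qquad \varepsilon\Delta\le v^{2/3}.
\end{equation}
We also write $b=1+w_++\beta$.

In the FSMC of \cite{CL}, the channel coefficients are independent walks on finite cycles, each moving to either neighboring state with probability $\varepsilon_0$. With nonzero direct gains, Assumption~\ref{ass} then holds with $\varepsilon=\min\{1,4\varepsilon_0\}$ and some $\Delta\le b$, while
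\[
1/\overline N=1-(1-2\varepsilon_0)^{K^2N_F}.
\]
Assumption~\ref{ass} itself allows arbitrary dependence among the gains.

\subsection{Power Control Game and Performance Measures}
Given a floor $\y$, link $k$ maximizes its rate per subcarrier,
\[
C(\p_k,\y)=\frac1{N_F}\sum_s\log\big(1+p_k^{(s)}/y^{(s)}\big),
\]
over $\Omega_k$. The maximizer is the water-filling vector $W_k(\y)=(\mu\mathbf 1-\y)_+$, where the level $\mu$ exhausts the budget. Let $\ell_k(\p_k,\y)=C(W_k(\y),\y)-C(\p_k,\y)$ be the rate lost by using $\p_k$ instead. An NE of slot $n$ is a profile with $\p_k=W_k(\y_k(\p;n))$ for all $k$.

\begin{Lem}[Properties of Water-Filling]\label{lem:wf}
Let $\y,\tilde\y$ be positive vectors, and let $\p,\p'$ be feasible profiles.
\begin{itemize}
\item[(a)] $|W_k(\y)-W_k(\tilde\y)|\le|\y-\tilde\y|$, and $|\y_k(\p;n)-\y_k(\p';n)|\le\sum_{j\ge1}A_{kj}|\p_j-\p_j'|$.
\item[(b)] For $0<\gamma\le1$, all entries of $W_k(\gamma\y_k(\p;n))$ lie in $[0,b]$.
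\item[(c)] The rate loss satisfies
\[
\ell_k(W_k(\tilde\y),\y)\le\frac{|\y-\tilde\y|^2}{\min_sy^{(s)}\,\min_s\tilde y^{(s)}},\qquad
\ell_k(\p_k,\y)\ge\frac{|\p_k-W_k(\y)|^2}{2(P_k+\max_sy^{(s)})^2}.
\]
\end{itemize}
\end{Lem}
\begin{IEEEproof}
See Appendix~\ref{app:wf}.
\end{IEEEproof}

If $\beta<1$, part (a) and Banach's theorem give a unique NE $\bar\p(n)$ in each slot. For a trajectory $\p(n)$, write $\y_k(n)=\y_k(\p(n);n)$.

\begin{Def}[Tracking Errors and Nash Gap]
\[
\MSE=\limsup_{n\to\infty}\max_k\E|\p_k(n)-\bar\p_k(n)|^2,\qquad
\GAP=\limsup_{n\to\infty}\max_k\E\,\ell_k(\p_k(n),\y_k(n)).
\]
The \emph{block error} is $e(n)=\max_k|\p_k(n)-\bar\p_k(n)|$.
\end{Def}

The block-maximum norm used in \cite{CL} gives the error $\sqrt{N_F}\,e(n)$. The Nash gap is meaningful whether or not the NE is unique.

\section{Algorithm and Tracking Performance Analysis}\label{sec:analysis}

\subsection{Discounted Water-Filling}
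\begin{algorithm}
\caption{Water-filling with discount $\gamma\in(0,1]$}\label{alg}
\begin{itemize}
\item \textbf{Start}: link $k$ sets $\p_k(0)=(P_k/N_F)\mathbf 1$.
\item \textbf{Update}: after slot $n$, receiver $k$ reports $\y_k(n)$, and transmitter $k$ sets
\[
\p_k(n+1)=W_k\big(\gamma\,\y_k(n)\big).
\]
\end{itemize}
\end{algorithm}

Algorithm~\ref{alg} uses the same feedback as the DSGPA, because $y_k^{(s)}+p_k^{(s)}$ is the received power divided by the direct gain. For $\gamma=1$ it is simultaneous water-filling \cite{Scutari}.

\begin{Rem}
For $\gamma=1$ the update is also a scaled gradient projection step. With multiplier $\lambda=1/\mu$, it reads
\[
p\ \mapsto\ \Big(p+\frac{y+p}{\lambda}\Big(\frac1{y+p}-\lambda\Big)\Big)_+
\]
on each subcarrier. On the active subcarriers of an NE the scale factor equals $(y+p)^2$, the inverse-Hessian scaling of \cite{CL}. Here the multiplier is set so that the budget holds in every slot. We do not analyze the gradient update of the multiplier used in \cite{CL}.
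\end{Rem}

\subsection{Size-Independent Tracking Error}
\begin{Thm}[Tracking Error of Each Link]\label{thm:mse}
Let Assumption~\ref{ass} hold, let $\beta<1$, and run Algorithm~\ref{alg} with $\gamma=1$. For all $K$, $N_F$, $k$ and $n$,
\[
\|\p_k(n)-\bar\p_k(n)\|\le b\beta^n+b\Delta\tau\big(\sqrt{\varepsilon\tau}+\varepsilon\tau\big).
\]
Consequently,
\[
\MSE\le b^2\min\Big\{1,\ \frac{4v}{(1-\beta)^3}\Big\}.
\]
\end{Thm}
\begin{IEEEproof}
See Appendix~\ref{app:mse}.
\end{IEEEproof}

The proof compares the whole past trajectory with the NE of the final slot. A slot that lies $t$ steps back has weight $\beta^{t-1}$, and its channel differs from the final one by about $\sqrt{vt}$. The network never needs to stand still.

\subsection{Region Stability and Block Errors}
\begin{Thm}[Exponential Region Stability]\label{thm:block}
In the setting of Theorem~\ref{thm:mse}, suppose also that different subcarriers fade independently. For all $n$ and $x>0$,
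\begin{equation}\label{eq:tail}
\Pr\Big\{e(n)>b\beta^n+b^2\tau\sqrt{2\varepsilon\tau+(x+\log K)/N_F}\Big\}\le\exp(-x).
\end{equation}
Moreover,
\begin{align}
\limsup_{n\to\infty}\E\,e(n)^2&\le b^4\tau^2\min\Big\{K\varepsilon\tau,\ 2\varepsilon\tau+\frac{\log K}{N_F}\Big\},\label{eq:bmse}\\
\limsup_{n\to\infty}\E\,e(n)&\le b^2\tau^2K\sqrt{N_F}\,\varepsilon.\label{eq:beae}
\end{align}
\end{Thm}
\begin{IEEEproof}
See Appendix~\ref{app:mse}.
\end{IEEEproof}

\section{Optimization of the Tracking Performance}\label{sec:opt}

\subsection{Choice of the Discount}
Without a discount, water-filling can fail at $\beta=1$ even on a fixed channel. Take two links on two subcarriers with budgets $2$, noise floors $(2,3)$ and cross coefficients $1$. Both links then alternate forever between $(1,1)$ and $(3/2,1/2)$. A discount restores contraction at the price of a bias. Define
\[
\Phi(\beta,v)=\begin{cases}v/(1-\beta),&\beta\le1-v^{1/3},\\[2pt] v^{2/3}+(\beta-1)_+^2,&\beta>1-v^{1/3}.\end{cases}
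\]

\begin{Thm}[Nash Gap without a Contraction Hypothesis]\label{thm:gap}
Let Assumption~\ref{ass} hold, with $0<\beta\le2$ and $v\le1/8$. Run Algorithm~\ref{alg} with $\gamma=\min\{1,(1-v^{1/3})/\beta\}$. For all $K$ and $N_F$,
\[
\GAP\le600\,(b/w_-)^2\,\Phi(\beta,v).
\]
\end{Thm}
\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

\subsection{Lower Bounds for All Distributed Protocols}
Say that link $k$ \emph{hears} link $j$ if $A_{kj}>0$, and draw an edge $j\to k$ in that case. Let $d(i,k)$ be the directed distance from $i$ to $k$, with $d(k,k)=0$.

\begin{Def}[Distributed Protocol]\label{def:prot}
A distributed protocol chooses $\p_k(n)\in\Omega_k$ as a measurable function of a common random seed, independent of the fading, and of the coefficients
\[
\{a_{ij}^{(s)}(m):\ \text{all } i,j,s,\ \ m\le n-d(i,k)\}.
\]
The function may depend on the topology and on the channel statistics.
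\end{Def}

Thus a link may know its own current incoming gains, and in each slot it may learn everything known to the links it hears. The definition covers Algorithm~\ref{alg}, the DSGPA with any locally computed scaling, and schemes that signal through their power levels.

Let $\mathcal N(\beta,v)$ be the class of networks, of all sizes, that have modulus at most $\beta$ and satisfy Assumption~\ref{ass} with $[w_-,w_+]=[1,5]$ and speed at most $v$. In the networks constructed below, the gains are constants or functions of independent walks on four-state cycles, the chains used in \cite{CL}. In this section, $c$ denotes a positive absolute constant.

\begin{Thm}[Converse from Propagation Delay]\label{thm:low}
Let $1/2\le\beta\le2$, $0<v\le1/8$ and $T=\min\{\tau,v^{-1/3}\}$. For every $N_F\ge2$, the class $\mathcal N(\beta,v)$ contains a network with $\lceil T\rceil+2$ links and a unique NE in every state, on which every distributed protocol has $\MSE\ge c\,vT^3$. If $N_F=2$, every distributed protocol also has $\GAP\ge c\,vT$ on this network.
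\end{Thm}
\begin{IEEEproof}
See Appendix~\ref{app:low}.
\end{IEEEproof}

\begin{Thm}[Converse above the Threshold]\label{thm:super}
Let $1<\beta\le2$. For every $0<v\le1/8$, however small, the class $\mathcal N(\beta,v)$ contains a network with $N_F=2$ on which every distributed protocol has
\[
\GAP\ge c\,(\beta-1)^2 .
\]
\end{Thm}
\begin{IEEEproof}
See Appendix~\ref{app:super}.
\end{IEEEproof}

When $\beta>1$, a chain of links can amplify a signal, so the network can encode logic gates. The proof places parity constraints on an expander of large girth and shows that a constant fraction of them must fail. The number of links grows as $v\to0$.

Theorems~\ref{thm:mse}, \ref{thm:gap}, \ref{thm:low} and \ref{thm:super} together give the main result. The symbol $\asymp$ means equality up to absolute constant factors.

\begin{Cor}[Minimax Tracking Laws]\label{cor}
Let $0<v\le1/8$. With the infimum taken over distributed protocols,
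\begin{align*}
\sup_{\mathcal N(\beta,v)}\inf\ \MSE&\asymp\min\Big\{1,\frac{v}{(1-\beta)^3}\Big\}&&(1/2\le\beta<1),\\
\sup_{\mathcal N(\beta,v)}\inf\ \GAP&\asymp\Phi(\beta,v)&&(1/2\le\beta\le2).
\end{align*}
Algorithm~\ref{alg} attains the first order with $\gamma=1$, and the second with the discount of Theorem~\ref{thm:gap}, on all networks of the class at once.
\end{Cor}

\section{Comparisons and Discussions}\label{sec:disc}

\subsection{Order of Growth of the Tracking Errors}
The table compares the orders of the steady-state bounds on the FSMC of \cite{CL}, for fixed $\beta<1$ and $w_+$. Here $\delta$ is the largest distance between the NEs of two channel states in the norm $\max_k|\cdot|$, and $c'>0$ depends only on $\beta$ and $w_+$.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Quantity & Cheng and Lau \cite{CL} & Theorems \ref{thm:mse} and \ref{thm:block}\\ \hline
MSE of one link & $\delta^2\min\{1,\varepsilon K^2N_F\}$ & $\varepsilon$\\
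$\E\,e(n)^2$ & $\delta^2\min\{1,\varepsilon K^2N_F\}$ & $\min\{\varepsilon K,\ \varepsilon+(\log K)/N_F\}$\\
$\E\,e(n)$ & $\delta\min\{1,\varepsilon K^2N_F\}$ & $\min\{\varepsilon K\sqrt{N_F},\ (\varepsilon+(\log K)/N_F)^{1/2}\}$\\
$\Pr\{e(n)>\delta\}$ & $\min\{1,\varepsilon K^2N_F\}$ & $K\exp(-c'\delta^2N_F)$ if $\varepsilon\le c'\delta^2$\\ \hline
\end{tabular}
\end{center}
For $\delta$ of order one, the bound for a single link improves by a factor of order up to $K^2N_F$. If $\delta$ is very small, the earlier bounds may be smaller. Bounds of that order hold for Algorithm~\ref{alg} with $\gamma=1$ as well, since $e(n+1)\le\beta e(n)+\delta$, and the term $\delta$ is absent when the channel does not change.

\subsection{Scope of the Converse Results}
The converses are worst-case statements. They use sparse networks with exactly zero cross gains, and they do not say that every network with $\beta>1$ is hard. They do not cover protocols with additional communication links. The dependence on $1-\beta$ is sharp for classes defined by the speed $v$, and the networks of Theorem~\ref{thm:low} have jumps of size $1/(2T)$. We do not determine the sharp dependence on $1-\beta$ when only $\varepsilon$ is constrained. No numerical constant has been optimized.

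\section{Conclusions}\label{sec:conc}
With SNRs in a fixed range, the tracking error of a link is governed by the speed of the individual gains, whatever the size of the network. For fixed $\beta\in[1/2,2]$ and $v\to0$, the minimax Nash gap of distributed protocols has order $v$ if $\beta<1$, order $v^{2/3}$ if $\beta=1$, and order $(\beta-1)^2$ if $\beta>1$. Water-filling with one scalar discount attains all three orders.

\appendices

\section{Proof of Lemma \ref{lem:wf}}\label{app:wf}
(a) The vector $(\mu\mathbf 1-\y)_+$ is the Euclidean projection of $-\y$ onto the simplex $\{\p_k\ge0:\mathbf 1^T\p_k=P_k\}$ \cite{Scutari}, and projections are nonexpansive. The second inequality follows from \eqref{eq:floor}.

(b) Put $\y=\y_k(\p;n)$. Since $\sum_s(\mu-\gamma y^{(s)})\le P_k\le N_F$, the water level satisfies
\[
\mu\le1+\frac1{N_F}\sum_sy^{(s)}\le1+w_++\sum_{j\ge1}A_{kj}\frac{P_j}{N_F}\le b .
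\]
No entry exceeds $\mu$.

(c) Let $\mathbf q=W_k(\y)$ and $\tilde{\mathbf q}=W_k(\tilde\y)$, and omit the subcarrier index. Optimality of $\tilde{\mathbf q}$ for $\tilde\y$ gives $\sum_s(q-\tilde q)/(\tilde y+\tilde q)\le0$. By concavity,
\[
\ell_k(\tilde{\mathbf q},\y)\le\frac1{N_F}\sum_s(q-\tilde q)\Big(\frac1{y+\tilde q}-\frac1{\tilde y+\tilde q}\Big)
\le\frac{|\mathbf q-\tilde{\mathbf q}|\,|\y-\tilde\y|}{\min_sy\,\min_s\tilde y}.
\]
Part (a) now gives the upper bound. On $\Omega_k$, the function $C(\cdot,\y)$ is strongly concave in the norm $|\cdot|$ with parameter $(P_k+\max_sy)^{-2}$, and $\mathbf q$ is its maximizer. This gives the lower bound.

\section{Proofs of Theorems \ref{thm:mse} and \ref{thm:block}}\label{app:mse}
Fix $n$ and put $\z=\bar\p(n)$. By Lemma~\ref{lem:wf}(b), all entries of $\z$ and of the iterates lie in $[0,b]$. For $1\le t\le n$, define
\[
\mathbf u_{k,t}=\y_k(\z;n-t)-\y_k(\z;n).
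\]
Since $\z_k=W_k(\y_k(\z;n))$, Lemma~\ref{lem:wf}(a) gives, on every sample path,
\begin{equation}\label{eq:frozen}
|\p_k(n-t+1)-\z_k|\le\sum_{j\ge1}A_{kj}|\p_j(n-t)-\z_j|+|\mathbf u_{k,t}| .
\end{equation}
Because $b\ge1$, we also have
\begin{equation}\label{eq:u}
|u_{k,t}^{(s)}|\le b\sum_{j=0}^K\big|a_{kj}^{(s)}(n-t)-a_{kj}^{(s)}(n)\big| .
\end{equation}
The right side does not involve $\z$, so the dependence of $\z$ on the channel causes no difficulty.

\emph{Theorem \ref{thm:mse}.} Let $J=J_{kj}^{(s)}(t)$ count the changes of $a_{kj}^{(s)}$ between slots $n-t$ and $n$. By Assumption~\ref{ass}, a change at a given step has probability at most $\varepsilon$, and changes at two given steps have probability at most $\varepsilon^2$. Hence $\E J^2\le\varepsilon t+\varepsilon^2t^2$. The $j$th term of the sum in \eqref{eq:u} is at most $\Delta_{kj}J_{kj}^{(s)}(t)$, so Minkowski's inequality gives
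\[
\|\mathbf u_{k,t}\|\le b\Delta\big(\sqrt{\varepsilon t}+\varepsilon t\big).
\]
Take $L^2$ norms in \eqref{eq:frozen}, maximize over $k$, and iterate from $t=n$ to $t=1$:
\[
\max_k\|\p_k(n)-\z_k\|\le b\beta^n+b\Delta\sum_{t\ge1}\beta^{t-1}\big(\sqrt{\varepsilon t}+\varepsilon t\big).
\]
We have $\sum_t\beta^{t-1}t=\tau^2$, and Cauchy--Schwarz gives $\sum_t\beta^{t-1}\sqrt t\le\tau^{3/2}$. This proves the first claim.

Put $X=v\tau^3$. By \eqref{eq:v}, $\Delta\tau(\sqrt{\varepsilon\tau}+\varepsilon\tau)\le X^{1/2}+X^{2/3}$, which is at most $2X^{1/2}$ when $X\le1$. The error never exceeds $b$, so the second claim follows.

\emph{Theorem \ref{thm:block}.} Put $A_{k0}=w_+$ and
\[
X_{k,t}^{(s)}=\frac1b\sum_{j=0}^KA_{kj}\,1\{J_{kj}^{(s)}(t)\ge1\},\qquad Y_{k,t}=\sum_sX_{k,t}^{(s)} .
\]
The variables $X_{k,t}^{(s)}$ lie in $[0,1]$, have mean at most $\varepsilon t$, and are independent over $s$. By \eqref{eq:u}, $|u_{k,t}^{(s)}|\le b^2X_{k,t}^{(s)}$. Therefore
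\begin{equation}\label{eq:uY}
|\mathbf u_{k,t}|^2\le b^4Y_{k,t}/N_F,\qquad|\mathbf u_{k,t}|\le b^2Y_{k,t}/\sqrt{N_F}.
\end{equation}
Iterating \eqref{eq:frozen} gives $e(n)\le b\beta^n+S$, where $S=\sum_{t=1}^n\beta^{t-1}\max_k|\mathbf u_{k,t}|$. Since $\E\max_kY_{k,t}\le KN_F\varepsilon t$, the second inequality in \eqref{eq:uY} proves \eqref{eq:beae}.

Let $\pi_t=(1-\beta)\beta^{t-1}$, so that $\sum_{t\ge1}\pi_t=1$ and $\sum_{t\ge1}t\pi_t=\tau$. Cauchy--Schwarz and \eqref{eq:uY} give
\begin{equation}\label{eq:S}
S^2\le\frac{b^4\tau^2}{N_F}\sum_{t=1}^n\pi_t\max_kY_{k,t}\le b^4\tau^2\Big(2\varepsilon\tau+\frac U{N_F}\Big),
\end{equation}
where $U=\sum_{t=1}^n\pi_t(\max_kY_{k,t}-2N_F\varepsilon t)$. The first inequality yields $\E S^2\le b^4\tau^3K\varepsilon$.

On $[0,1]$ we have $\exp(x)\le1+2x$, so independence gives $\E\exp(Y_{k,t})\le\exp(2N_F\varepsilon t)$. Apply Jensen's inequality with the weights $\pi_t$, placing the remaining weight $\beta^n$ on the value zero:
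\[
\E\exp(U)\le\beta^n+K\sum_{t=1}^n\pi_t\le K .
\]
Thus $\E U\le\log K$ and $\Pr\{U>x+\log K\}\le\exp(-x)$. Substitution in \eqref{eq:S} proves \eqref{eq:tail} and \eqref{eq:bmse}.

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}
Put $\kappa=\gamma\beta$ and $T=1/(1-\kappa)$. The choice of $\gamma$ gives $T\le v^{-1/3}$ and $\gamma\ge1/4$. Let $R_n=\max_k\|\y_k(n)-\y_k(n-1)\|$. For $n\ge2$, write $\y_k(n)-\y_k(n-1)=\mathbf U+\mathbf V$ with
\[
\mathbf U=\y_k(\p(n);n-1)-\y_k(\p(n-1);n-1),\qquad
\mathbf V=\y_k(\p(n);n)-\y_k(\p(n);n-1).
\]
Both $\p(n)$ and $\mathbf U$ are $\mathcal F_{n-1}$-measurable. Lemma~\ref{lem:wf}(a) gives $\|\mathbf U\|\le\kappa R_{n-1}$. By Lemma~\ref{lem:wf}(b) and Assumption~\ref{ass},
\[
|V^{(s)}|\le b\Delta,\qquad\E\big[|V^{(s)}|\,\big|\,\mathcal F_{n-1}\big]\le b\Delta\varepsilon .
\]
Let $\overline{\mathbf V}=\E[\mathbf V\mid\mathcal F_{n-1}]$. Then \eqref{eq:v} gives $\|\overline{\mathbf V}\|\le bv^{2/3}$ and $\|\mathbf V-\overline{\mathbf V}\|^2\le\|\mathbf V\|^2\le b^2v$. The vectors $\mathbf U+\overline{\mathbf V}$ and $\mathbf V-\overline{\mathbf V}$ are orthogonal in $L^2$. Together with the convexity of the square, this gives
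\[
R_n^2\le(\kappa R_{n-1}+bv^{2/3})^2+b^2v\le\kappa R_{n-1}^2+b^2v^{4/3}T+b^2v .
\]
Hence
\[
\limsup_nR_n^2\le b^2(v^{4/3}T^2+vT)\le2b^2vT .
\]

All floors lie between $w_-$ and $w_++\beta b\le3b$. Apply Lemma~\ref{lem:wf}(c) with $\y=\y_k(n)$ and $\tilde\y=\gamma\y_k(n-1)$. Since $\|\y-\tilde\y\|\le R_n+3b(1-\gamma)$, we obtain
\[
\GAP\le\frac{8b^2}{w_-^2}\big(2vT+9(1-\gamma)^2\big).
\]
If $\beta\le1-v^{1/3}$, then $\gamma=1$ and $vT=\Phi$. Otherwise $vT=v^{2/3}\le\Phi$ and $\beta\ge1/2$, so that
\[
(1-\gamma)^2=(\beta-1+v^{1/3})^2/\beta^2\le8\Phi .
\]
In both cases $\GAP\le592(b/w_-)^2\Phi$.

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
Here and in Appendix~\ref{app:super} we take $P_k=N_F$ and specify the normalized coefficients. They are realized by $\sigma^2=1$, $g_{kk}^{(s)}=1/a_{k0}^{(s)}$ and $g_{kj}^{(s)}=a_{kj}^{(s)}g_{kk}^{(s)}$. When $N_F=2$ and $\beta\le2$, every floor is at most $9$ under any feasible profile. Lemma~\ref{lem:wf}(c) then bounds the residual $\mathbf r_k=\p_k(n)-W_k(\y_k(n))$ by
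\begin{equation}\label{eq:res}
|\mathbf r_k|^2\le242\,\ell_k(\p_k(n),\y_k(n)).
\end{equation}

\emph{The network.} Note that $T\ge2$ and $vT^3\le1$. Put
\[
L=\lceil T\rceil,\qquad\Delta=\frac1{2T},\qquad\alpha=1-\frac3{2T},\qquad\varepsilon=\frac{vT^2}2 .
\]
Let the entries of $\boldsymbol\xi(n)\in\{0,1\}^{N_F}$ be independent stationary chains, each flipping with probability $\varepsilon$. Such a chain is the parity of a walk on a four-state cycle. Take $K=L+2$ links with $a_{k0}^{(s)}=1$. The only nonzero cross coefficients are
\[
a_{21}^{(s)}(n)=\Delta\xi^{(s)}(n),\qquad a_{23}^{(s)}=\alpha,\qquad a_{k,k-1}^{(s)}=\alpha\quad(3\le k\le K).
\]
The modulus is $\alpha+\Delta=1-1/T$, which is below one and at most $\beta$. Also $\varepsilon\le\Delta\le1/4$ and $\varepsilon\Delta^2=v/8$. So the network lies in $\mathcal N(\beta,v)$ and has a unique NE in every state.

Let $\Pi$ be the orthogonal projection onto the vectors with zero sum. Then $W_k(\y)=\mathbf 1-\Pi\y$ whenever this vector is nonnegative. Substitution shows that the NE is $\bar\p_k=\mathbf 1+\x_k$, where
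\[
\x_1=\mathbf 0,\qquad\x_k=-(-\alpha)^{k-2}\frac{\Delta}{1-\alpha^2}\,\Pi\boldsymbol\xi(n)\quad(k\ge2).
\]
These powers are positive because $1/6\le\Delta/(1-\alpha^2)\le1/3$.

\emph{The MSE.} Let $n\ge L$. Since $d(2,K)=L$, the action $\p_K(n)$ depends only on the seed and on $\boldsymbol\xi$ up to slot $n-L$. Given these, the entries of $\boldsymbol\xi(n)$ are independent, each with variance
\[
\frac{1-(1-2\varepsilon)^{2L}}4\ge\frac{1-\exp(-2vT^3)}4\ge\frac{vT^3}6 .
\]
Moreover $\alpha\ge\exp(-3/T)$ and $2L\le3T$, so $\alpha^{2L}\ge\exp(-9)$. The mean-square error of any estimate is at least the conditional variance. As $\Pi$ has trace $N_F-1$,
\begin{equation}\label{eq:lowmse}
\|\p_K(n)-\bar\p_K(n)\|^2\ge\frac{\exp(-9)}{36}\Big(1-\frac1{N_F}\Big)\frac{vT^3}6\ge c_0\,vT^3,\qquad c_0=\frac{\exp(-9)}{432}.
\end{equation}

\emph{The gap.} By Lemma~\ref{lem:wf}(a), in slot $n$,
\[
|\p_k-\bar\p_k|\le|\mathbf r_k|+\sum_{j\ge1}A_{kj}|\p_j-\bar\p_j| .
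\]
Hence $\max_k\|\p_k-\bar\p_k\|\le T\max_k\|\mathbf r_k\|$. For $N_F=2$, \eqref{eq:res} and \eqref{eq:lowmse} now give $\GAP\ge c_0vT/242$.

\section{Proof of Theorem \ref{thm:super}}\label{app:super}

\subsection{Links as Gates}
Let $N_F=2$. Give link $k$ the noise floors $(3-2u_k,3)$ with $|u_k|\le1$, and constant cross coefficients $a_{kj}$ that are equal on the two subcarriers. Call
\[
x_k=(p_k^{(1)}-p_k^{(2)})/2\in[-1,1]
\]
the \emph{signal} of link $k$. The signal of the best response is $\clip((y_k^{(2)}-y_k^{(1)})/2)$. Under any feasible profile, therefore,
\begin{equation}\label{eq:signal}
x_k=\clip\Big(u_k-\sum_{j\ge1}a_{kj}x_j\Big)+\varrho_k,\qquad|\varrho_k|\le|\mathbf r_k| .
\end{equation}

A \emph{gate} is a map $\clip(h_0+\sum_lh_lt_l)$ of at most two signals $t_l$, with $|h_0|+\sum_l|h_l|\le16$. We build it from links in three stages.
\begin{enumerate}
\item Each input with $h_l>0$ passes through an inverting link, which has $u=0$ and cross coefficient $1$.
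\item A summing link with $u=h_0/16$ hears these inverting links, and hears the remaining inputs directly, with coefficients $|h_l|/16$.
\item A chain of $m$ links follows, each with $u=0$ and coefficient $16^{1/m}$. Here $m$ is the least positive even integer with $16^{1/m}\le\beta$.
\end{enumerate}
The coefficients of each link sum to at most $\beta$. Since $\log\beta\ge(\beta-1)\log2$, we have $m\le6/(\beta-1)$. If all $\varrho_k$ vanish, the summing link has signal $(h_0+\sum_lh_lt_l)/16$, and the last link outputs the value of the gate. In general, by \eqref{eq:signal}, the output differs from that value by at most $16\sum|\varrho_k|$, the sum being over the links of the gate.

Define
\[
M(x,y)=\clip\big(1+\clip(x+y-1)+\clip(-x-y-1)\big),
\]
so that $M(x,y)=xy$ for $x,y\in\{\pm1\}$. Define also
\[
F(z_1,z_2,z_3,\theta,\xi)=M\big(M(t_1,t_2),M(t_3,\xi)\big),\qquad t_l=\clip\big(8(z_l-\theta)\big).
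\]
The function $F$ is a circuit of $12$ gates and depth $5$.

A \emph{cell} consists of the links of this circuit and two \emph{source} links. The sources hear no other link, have $u=\theta(n)$ and $u=\xi(n)$ respectively, and supply the last two inputs of $F$. The process $\theta$ is a symmetric walk on a four-state cycle labeled by $\pm1/6$ and $\pm1/2$. The process $\xi$ is a symmetric chain on $\{\pm1\}$. Each moves with probability $\varepsilon=v/16$, and all source chains are independent.

\subsection{The Network}
Both chains converge to their uniform laws. Choose $R$ so that, $R$ slots after any starting state, each value of $\theta$ has probability at most $0.3$, and $|\E\xi|\le1/2$.

Lubotzky, Phillips and Sarnak \cite{LPS} construct finite $6$-regular graphs of arbitrarily large girth whose second largest adjacency eigenvalue is at most $2\sqrt5$. Fix one with girth above $2R+2$, and let $V$ be its number of vertices. A bar will denote an average over the vertices. Since $6-2\sqrt5>3/2$, every real function $\varphi$ on the vertices satisfies
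\begin{equation}\label{eq:poincare}
\sum_{\text{edges }\{i,j\}}(\varphi_i-\varphi_j)^2\ge\tfrac32\,V\big(\overline{\varphi^2}-\bar\varphi^2\big).
\end{equation}

Orient the edges along an Euler tour, so that all in-degrees and out-degrees are $3$. Place a cell at each vertex $i$, and let $z_i$ be the signal of its output link. Its first three inputs are the signals $z_j$ with $j\to i$. Only the noise floors of the sources vary, and they jump by at most $\Delta=4$. The network therefore belongs to $\mathcal N(\beta,v)$.

Fix a protocol and a slot $n\ge R$. Let $F_i$ be $F$ evaluated in slot $n$ at the three incoming signals and at $\theta_i,\xi_i$. Each gate is $16$-Lipschitz in the maximum norm. So $|z_i-F_i|\le16^5\sum|\varrho_k|$, the sum being over the $O(1/(\beta-1))$ links of cell $i$. By \eqref{eq:res} and Cauchy--Schwarz, there is an absolute constant $C_0$ with
\begin{equation}\label{eq:cell}
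\E(z_i-F_i)^2\le\frac{C_0}{(\beta-1)^2}\max_k\E\,\ell_k(\p_k(n),\y_k(n)).
\end{equation}
It remains to bound the average of the left side from below.

Condition on the seed and on the channel up to slot $n-R$. All probabilities below are conditional, until the last step. Let $\omega_i$ be the paths of the two sources of cell $i$ in slots $n-R+1,\dots,n$. The $\omega_i$ are independent. Let $B_i$ be the set of vertices, including $i$, from which $i$ is reached by a directed path of length at most $R$. By Definition~\ref{def:prot}, $z_i$ depends only on the $\omega_j$ with $j\in B_i$.

For each $i$, the set $\{i\}$ and the three sets $B_j$ with $j\to i$ are pairwise disjoint, since an intersection would produce a cycle of length at most $2R+2$. In particular, $\omega_i$ and the three incoming signals are mutually independent.

\subsection{Small Residuals Enforce Parity Constraints}
Let $S_i\in\{\pm1\}$ be the sign of $z_i$, with $S_i=1$ when $z_i=0$. Put
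\[
f_i=\Pr\{|z_i-F_i|>1/4\},\qquad q_i=\Pr\{|z_i|<3/4\},\qquad
\eta_i=\Pr\Big\{S_i\ne\xi_i\prod_{j\to i}S_j\Big\}.
\]
Call an input $z_j$ of cell $i$ \emph{ambiguous} if $|z_j-\theta_i|<1/8$. This requires $|z_j|<3/4$. For a given $z_j$ it occurs for at most one value of $\theta_i$, because these values are at least $1/3$ apart. By independence, its probability is at most $0.3q_j$. If no input is ambiguous, then all $t_l$ are $\pm1$, and so is $F_i$. Hence
\[
q_i\le f_i+0.3\sum_{j\to i}q_j .
\]
Averaging gives $\bar q\le\bar f+0.9\bar q$, so $\bar q\le10\bar f$.

If all three inputs satisfy $|z_j|\ge3/4$, then $F_i=\xi_i\prod_{j\to i}S_j$. Hence $\eta_i\le f_i+\sum_{j\to i}q_j$, and
\begin{equation}\label{eq:eta}
\bar\eta\le31\bar f .
\end{equation}

\subsection{Many Parity Constraints Fail}
We claim that $\bar\eta\ge1/80$. Suppose instead that $\bar\eta<1/80$.

For $\rho\in[0,1]$, form $\omega'$ by keeping each $\omega_i$ with probability $\rho$ and resampling it otherwise, independently over $i$. Primes denote values computed from $\omega'$. Put $\varphi_i(\rho)=\E[S_iS_i']$. This is a polynomial in $\rho$ with $\varphi_i(1)=1$. Given the set of kept coordinates and their values, $S_i$ and $S_i'$ are independent and identically distributed. So $0\le\varphi_i\le1$.

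The parity constraint at $i$ holds in both copies except with probability at most $2\eta_i$. By the disjointness established above,
\begin{equation}\label{eq:phi}
\varphi_i\le\E[\xi_i\xi_i']\prod_{j\to i}\varphi_j+4\eta_i\le\prod_{j\to i}\varphi_j+4\eta_i .
\end{equation}
At $\rho=0$ we have $\E[\xi_i\xi_i']=(\E\xi_i)^2\le1/4$, so $\bar\varphi(0)\le1/4+4\bar\eta<1/2$. By continuity, we can fix $\rho$ with $\bar\varphi=1/2$.

On each edge $j\to i$, \eqref{eq:phi} gives $(\varphi_i-\varphi_j)_+\le4\eta_i$. The differences $\varphi_i-\varphi_j$ sum to zero over the directed edges, because in-degrees equal out-degrees. Hence, summing over all edges,
\[
\sum(\varphi_i-\varphi_j)^2\le\sum|\varphi_i-\varphi_j|=2\sum(\varphi_i-\varphi_j)_+\le24V\bar\eta .
\]
By \eqref{eq:poincare}, $\overline{\varphi^2}\le1/4+16\bar\eta$. The arithmetic--geometric mean inequality gives
\[
\prod_{j\to i}\varphi_j\le\frac13\sum_{j\to i}\varphi_j^3\le\frac13\sum_{j\to i}\varphi_j^2 .
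\]
Averaging \eqref{eq:phi} over $i$ now yields
\[
\frac12\le\overline{\varphi^2}+4\bar\eta\le\frac14+20\bar\eta<\frac12 .
\]
This contradiction proves the claim.

By \eqref{eq:eta}, $\bar f\ge1/2480$ for almost every value of the conditioning variables. Removing the conditioning, we obtain
\[
\frac1V\sum_i\E(z_i-F_i)^2\ge\frac1{16\cdot2480}.
\]
By \eqref{eq:cell}, $\max_k\E\,\ell_k(\p_k(n),\y_k(n))\ge(\beta-1)^2/(16\cdot2480\,C_0)$ in every slot $n\ge R$. This proves the theorem.

\begin{thebibliography}{99}
\bibitem{Yu} W. Yu, G. Ginis, and J. M. Cioffi, ``Distributed multiuser power control for digital subscriber lines,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 20, no. 5, 2002.
\bibitem{LuoPang} Z.-Q. Luo and J.-S. Pang, ``Analysis of iterative waterfilling algorithm for multiuser power control in digital subscriber lines,'' \emph{EURASIP J. Appl. Signal Process.}, 2006.
\bibitem{Scutari} G. Scutari, D. P. Palomar, and S. Barbarossa, ``Optimal linear precoding strategies for wideband non-cooperative systems based on game theory, Part II: Algorithms,'' \emph{IEEE Trans. Signal Process.}, vol. 56, no. 3, 2008.
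\bibitem{CL} Y. Cheng and V. K. N. Lau, ``Distributive power control algorithm for multicarrier interference network over time-varying fading channels: Tracking performance analysis and optimization,'' arXiv:1005.4472, 2010.
\bibitem{CLC} J. Chen, V. K. N. Lau, and Y. Cheng, ``Distributive network utility maximization (NUM) over time-varying fading channels,'' arXiv:1101.0461, 2011.
\bibitem{ChenLau} J. Chen and V. K. N. Lau, ``Convergence analysis of saddle point problems in time varying wireless systems: Control theoretical approach,'' arXiv:1109.2313, 2011.
\bibitem{BD} A. Bernstein and E. Dall'Anese, ``Asynchronous and distributed tracking of time-varying fixed points,'' arXiv:1804.09768, 2018.
\bibitem{HSG} H. Hadiji, S. Sachs, and C. Guzm\'an, ``Tracking solutions of time-varying variational inequalities,'' arXiv:2406.14059, 2024.
\bibitem{Kho} S. Khodadadian, ``Stochastic tracking of drifting affine fixed points,'' arXiv:2610.25699, 2026.
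\bibitem{VRS} S. Vlaski, E. Rizk, and A. H. Sayed, ``Tracking performance of online stochastic learners,'' arXiv:2004.01942, 2020.
\bibitem{HSCS} J. Hirvonen, L. Schmid, K. Chatterjee, and S. Schmid, ``Classifying convergence complexity of Nash equilibria in graphical games using distributed computing theory,'' arXiv:2102.13457, 2021.
\bibitem{HRT} T. Hutchcroft, O. Rospuskova, and O. Tamuz, ``Local coordination and the geometry of social networks,'' arXiv:2602.12571, 2026.
\bibitem{Halpern} B. Halpern, ``Fixed points of nonexpanding maps,'' \emph{Bull. Amer. Math. Soc.}, vol. 73, 1967.
\bibitem{ZChen} Z. Chen, ``A unifying view of anchoring via operator-side Tikhonov regularization,'' arXiv:2605.30905, 2026.
\bibitem{MBD} L. Madden, S. Becker, and E. Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' \emph{J. Optim. Theory Appl.}, vol. 189, 2021.
\bibitem{DGP} C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou, ``The complexity of computing a Nash equilibrium,'' \emph{SIAM J. Comput.}, vol. 39, no. 1, 2009.
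\bibitem{AB} D. J. Aldous and A. Bandyopadhyay, ``A survey of max-type recursive distributional equations,'' \emph{Ann. Appl. Probab.}, vol. 15, no. 2, 2005.
\bibitem{GS} D. Gamarnik and M. Sudan, ``Limits of local algorithms over sparse random graphs,'' \emph{Ann. Probab.}, vol. 45, no. 4, 2017.
\bibitem{LPS} A. Lubotzky, R. Phillips, and P. Sarnak, ``Ramanujan graphs,'' \emph{Combinatorica}, vol. 8, no. 3, 1988.
\end{thebibliography}

\end{document}
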